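# A Short Proof of Linear-Exponential Convergence for Positive Competitive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centorrino, Gokhale, Davydov, Russo and Bullo proved that, under a restricted isometry assumption, the positive firing-rate competitive network (PFCN) converges linear-exponentially to the solution of a non-negative sparse reconstruction problem. We give a short, self-contained proof of their theorem, with the same hypotheses, norms and constants. The idea is to measure the distance to the ball of local contraction instead of the distance to the equilibrium. By convexity, this distance decreases at a speed bounded below by a constant until it vanishes. The only other ingredients are two direct quadratic estimates. The proof also removes a logarithmic loss from the linear decay rate, and an example shows that the resulting rate cannot be improved by any constant factor.

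## I. Introduction

Sparse reconstruction asks for an approximation of a stimulus by a few elements of an overcomplete dictionary. It is a basic problem in signal processing and a standard model of coding in the visual cortex [1]. Rozell et al. [2] designed a recurrent network that solves it, and Balavoine et al. [3] studied the convergence of that network. Its states can become negative, so they cannot be read as firing rates. For this reason Centorrino et al. [4] introduced the PFCN, whose states stay non-negative. Their main result [4, Theorem III.5] bounds the distance to the optimum by a function that decreases first linearly and then exponentially.

The proof in [4] has three parts. Weak contractivity in a global norm is imported from [5], where it rests on logarithmic norms of matrix polytopes and on a criterion for Jacobians defined almost everywhere. Strong contractivity near the equilibrium, in a second norm, comes from a logarithmic-norm bound for block triangular matrices. The two are then joined by an iteration: the state is rescaled onto a small sphere, the rescaled point is followed until contraction outweighs the change of norms, and the construction is restarted.

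The sequel [6] refines this iteration and obtains a continuous bound with the same slope. It also gives a direct argument when the two norms coincide, which is not the case for the norms of [4]. More recently, Gokhale et al. [7] recovered the contraction rates of [5] from incremental quadratic constraints, a technique applied to proximal gradient flows in [8]. For such flows, convergence of trajectories is studied in [9], [10], and decay of the cost in [11].

Our contributions are the following.

1. We replace the iteration by a single differential inequality for the distance to the local ball. It needs no waiting time, no contraction factor and no counting of steps.
2. We verify the two inputs of this argument directly, without logarithmic norms or nonsmooth contraction theory. Their statements, and both weighted norms, are due to [4], [5]. Our proof of the first is the zero-rate case of the certificate in [7, Proposition 10], written as a completed square.
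3. We obtain a stronger bound. Its linear rate is the one that [6] obtains for equal norms, and the mismatch between the norms costs only one fixed delay.

Differentiating the distance to a set is a classical device in the theory of flow invariance [12]. An inscribed ball produces a constant speed in Brezis's finite-time convergence argument for monotone operators [13]. We have not seen these ideas applied to the present two-norm problem.

Section II fixes notation. Section III proves the two quadratic estimates and states the theorem. Section IV gives an example, Section V completes the proof, and Section VI concludes.

## II. Mathematical Preliminaries

### A. Notation

The all-ones vector is $\mathbf 1_n$ and the identity matrix is $I_n$. We write $\alpha_+=\operatorname{ReLU}(\alpha)=\max\{\alpha,0\}$ and apply $\operatorname{ReLU}$ to vectors entrywise. For invertible $Q$, we set $\|x\|_{2,Q}=\|Qx\|_2$. Sums of sets are Minkowski sums.

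The upper right Dini derivative of $h$ is
$$h'_+(s)=\limsup_{\tau\downarrow0}\frac{h(s+\tau)-h(s)}{\tau}.$$
We use one standard fact about it [14, Lemma 3.4]: if $h$ is continuous on $[0,s]$ and $h'_+\le-\beta$ on $[0,s)$, then $h(s)\le h(0)-\beta s$.

### B. The Positive Sparse Reconstruction Problem

Fix a dictionary $\Phi\in\mathbb R^{m\times n}$ with unit-norm columns, an input $u\in\mathbb R^m$, and $\lambda>0$. The problem is
$$\min_{x\in\mathbb R^n_{\ge0}}\ \tfrac12\|u-\Phi x\|_2^2+\lambda\|x\|_1. \tag{1}$$
The cost is continuous and coercive, so a minimizer exists.

**Definition 1 (Restricted isometry property).** The matrix $\Phi$ is *RIP of order $\ell$ with parameter $\delta\in[0,1)$* if
$$(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2$$
whenever $x$ has at most $\ell$ non-zero entries.

### C. Norms and Balls

Given norms $\|\cdot\|_{\rm G}$ and $\|\cdot\|_{\rm L}$ on $\mathbb R^n$, let $a,b$ be the least constants with $\|x\|_{\rm L}\le a\|x\|_{\rm G}$ and $\|x\|_{\rm G}\le b\|x\|_{\rm L}$ for all $x$. The *equivalence ratio* of the two norms is $k=ab\ge1$.

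Let $U$ be the closed unit G-ball and $B$ the closed L-ball of radius $q$, both centered at the origin. The largest G-ball about the origin inside $B$ has radius $r=q/a$. Since $bq=kr$,
$$rU\subseteq B\subseteq kr\,U. \tag{2}$$

## III. Main Results

### A. The Positive Firing-rate Competitive Network

The PFCN of [4] is
$$\dot x=f(x):=-x+\operatorname{ReLU}(z(x)),\qquad z(x):=(I_n-\Phi^\top\Phi)x+\Phi^\top u-\lambda\mathbf 1_n. \tag{3}$$
The map $f$ is globally Lipschitz, so its flow $\phi_t$ exists for all $t\ge0$. Non-negative states remain non-negative, because every entry of $e^tx(t)$ is non-decreasing.

### B. Analysis of the Network

**Informal statement.** Every trajectory of (3) is bounded. If $\Phi$ is RIP and $f$ is differentiable at the equilibrium, then trajectories approach a fixed ball around the minimizer of (1) with a guaranteed speed. Once inside that ball, they converge exponentially.

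#### 1) Equilibria and optimal solutions

**Lemma III.1 (Equilibria are minimizers).** The equilibria of (3) are exactly the solutions of (1).

*Proof.* On the orthant, the cost agrees with a smooth convex function whose gradient is $g=\Phi^\top(\Phi x-u)+\lambda\mathbf 1_n$. Since $z(x)=x-g$, we have $f_j(x)=-\min\{x_j,g_j\}$. Thus $f(x)=0$ means that $x_j\ge0$, $g_j\ge0$ and $x_jg_j=0$ for all $j$. These are the necessary and sufficient optimality conditions for (1). ∎

#### 2) Convergence analysis

Set
$$R=(\Phi^\top\Phi)^{1/2},\qquad D=2(I_n+R). \tag{4}$$
This is the weight matrix used in [4]; see the Appendix.

**Lemma III.2 (Global weak contractivity).** For all $x,y\in\mathbb R^n$ and $t\ge0$,
$$\|\phi_t(x)-\phi_t(y)\|_{2,D}\le\|x-y\|_{2,D}.$$

*Proof.* Put $p=x-y$ and $v=f(x)-f(y)$. The arguments of ReLU at $x$ and $y$ differ by $p-R^2p$, and its values differ by $p+v$. Summing the scalar inequality $(\alpha_+-\beta_+)^2\le(\alpha_+-\beta_+)(\alpha-\beta)$ over the coordinates gives
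$$0\ \ge\ (p+v)^\top(v+R^2p)\ =\ p^\top(I_n+R)^2v+\|v-Rp\|_2^2 .$$
Hence $p^\top D^2v\le0$. As $x,y$ are arbitrary, the squared $D$-distance between two trajectories has non-positive derivative at all times. ∎

An equilibrium exists by Lemma III.1, so all trajectories are bounded.

At an equilibrium $x^\star$, neuron $j$ is *active* if $z_j(x^\star)>0$ and *inactive* otherwise. We make the hypothesis of [4].

**Assumption 1.** The point $x^\star$ is an equilibrium of (3) with $n_{\rm a}$ active neurons, $f$ is differentiable at $x^\star$, and $\Phi$ is RIP of order $n_{\rm a}$ with parameter $\delta$.

List the active neurons first, and split $\Phi=[\Phi_{\rm a}\ \ \Phi_{\rm ia}]$ and all vectors accordingly. As in [4], define
$$S=\begin{bmatrix}\varepsilon I_{n_{\rm a}}&0\\0&\varepsilon^{-1}I_{n-n_{\rm a}}\end{bmatrix},\qquad c=1-\delta-\varepsilon^2\|\Phi_{\rm a}^\top\Phi_{\rm ia}\|_2, \tag{5}$$
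where $\varepsilon>0$ is any number for which $c>0$. These are denoted $S_\varepsilon$ and $c_{\exp}$ in [4].

The map $f$ fails to be differentiable exactly on the zero sets of those affine functions $z_j$ that are not constant. These finitely many hyperplanes miss $x^\star$. We may therefore fix $q>0$ such that $f$ is differentiable in the interior of
$$B=\{x:\|x-x^\star\|_{2,S}\le q\}. \tag{6}$$
Any such $q$ is allowed. The ball in [4] is the largest one.

**Lemma III.3 (Local exponential decay).** Under Assumption 1, for all $x\in B$ and $t\ge0$,
$$\|\phi_t(x)-x^\star\|_{2,S}\le e^{-ct}\|x-x^\star\|_{2,S}.$$

*Proof.* In the interior of $B$, each $z_j$ is constant or has no zero, so it keeps the sign it has at $x^\star$. With $p=x-x^\star$, it follows that on all of $B$
$$f_{\rm a}(x)=-\Phi_{\rm a}^\top\Phi_{\rm a}p_{\rm a}-\Phi_{\rm a}^\top\Phi_{\rm ia}p_{\rm ia},\qquad f_{\rm ia}(x)=-p_{\rm ia}.$$
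Let $w=Sp$. While a trajectory is in $B$, the RIP gives
$$\tfrac12\tfrac{d}{dt}\|w\|_2^2=-\|\Phi_{\rm a}w_{\rm a}\|_2^2-\|w_{\rm ia}\|_2^2-\varepsilon^2w_{\rm a}^\top\Phi_{\rm a}^\top\Phi_{\rm ia}w_{\rm ia}\le-c\|w\|_2^2 .$$
This derivative is strictly negative on the boundary of $B$, so the trajectory cannot leave $B$. Integration gives the claim. ∎

Table I collects the symbols used in the main theorem.

| Symbol | Meaning |
|---|---|
| $D$, $S$ | Global and local weight matrices, defined in (4) and (5) |
| $c$ | Exponential decay rate, defined in (5) |
| $B$ | Local ball, defined in (6) |
| $r$ | Radius of the largest $D$-ball centered at $x^\star$ and contained in $B$ |
| $k$ | Equivalence ratio of the $D$-norm and the $S$-norm |

*Table I: Symbols in Theorem III.4.*

**Theorem III.4 (Linear-exponential convergence of the PFCN).** Let Assumption 1 hold, and let $x(t)$ solve (3) with $x(0)\notin B$. Write $d(t)=\|x(t)-x^\star\|_{2,D}$ and $d_0=d(0)$.

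(i) The trajectory lies in $B$ from time $t_{\rm in}=(d_0-r)/(cr)$ onward, and
$$d(t)\le\max\{r,\ d_0+r\ln k-crt\}\qquad\text{for }t\ge0, \tag{7}$$
$$d(t)\le kr\,e^{-c(t-t_{\rm in})}\qquad\text{for }t\ge t_{\rm in}. \tag{8}$$

(ii) In particular, for every $0<\rho<1$,
$$d(t)\le\begin{cases}d_0+(1-\rho)r-c_{\rm lin}t,& t\le t_{\rm cross},\\[2pt] kr\,e^{-c(t-t_{\rm cross})},& t>t_{\rm cross},\end{cases} \tag{9}$$
where
$$c_{\rm lin}=\frac{c(1-\rho)r}{\ln(k/\rho)},\qquad t_{\rm cross}=\left\lceil\frac{d_0-r}{(1-\rho)r}\right\rceil\frac{\ln(k/\rho)}{c}.$$

Part (ii) is [4, Theorem III.5]. The parameter $\rho$ plays no role in our argument and appears only to match that statement. The proof is in Section V.

**Remark 1 (Other activations).** Lemma III.2 uses only that ReLU is firmly nonexpansive, so it holds for every proximal operator of a closed proper convex function. Lemma III.3 carries over to soft thresholding, whose affine pieces have slope $1$ at active neurons and $0$ at inactive ones. Theorem III.4 therefore also holds for the lasso network of [4].

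## IV. An Example

The following network shows that the slope $cr$ in (7) is sharp. It is not needed for the proof.

For $N\ge2$, let the columns of $\Psi\in\mathbb R^{(N-1)\times N}$ be unit vectors with pairwise inner products $-1/(N-1)$, that is, the vertices of a regular simplex. Take $\Phi=\operatorname{diag}(1,\Psi)$ and $u=(2\lambda,0,\dots,0)$. With neurons numbered $0,\dots,N$, the dynamics is
$$\dot x_0=\lambda-x_0,\qquad \dot x_j=-x_j+\Bigl(\frac1{N-1}\sum_{l\ge1,\ l\ne j}x_l-\lambda\Bigr)_+\quad(j\ge1).$$

The equilibrium $x^\star=(\lambda,0,\dots,0)$ satisfies Assumption 1 with $n_{\rm a}=1$ and $\delta=0$. Taking $\varepsilon=1$ gives $S=I_{N+1}$ and $c=1$, and the largest admissible radius is $q=\lambda\sqrt{N-1}$. Put $\kappa=\sqrt{N/(N-1)}$. The eigenvalues of $R$ are $0$, $1$ and $\kappa$, so $r=2q$ and $k=1+\kappa$.

On the invariant ray $x=(\lambda,\xi\mathbf 1_N)$, $\xi\ge0$, we have $\dot\xi=-\min\{\xi,\lambda\}$ and $d=2\sqrt N\,\xi$. For $\xi(0)>\lambda$, this gives
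$$d(t)=d_0-\kappa\,cr\,t\qquad\text{until }d(t)=\kappa r.$$
Here $d_0$ can be arbitrarily large, and $\kappa\to1$ as $N\to\infty$. Hence the slope in (7) cannot be multiplied by any universal constant greater than $1$.

By comparison, $c_{\rm lin}<\tfrac25cr$ for every $\rho$ in this example, since $k>2$ and $\ln(2/\rho)>\tfrac52(1-\rho)$.

## V. Methods

The remaining argument uses nothing about the network beyond Lemmas III.2 and III.3, so we give it for arbitrary norms.

**Theorem V.1 (Approach to the local ball).** Let $\phi_t$ be a flow on $\mathbb R^n$ with equilibrium $x^\star$, let $B$ be a closed L-ball of positive radius centered at $x^\star$, and let $c>0$. Suppose that, for all $t\ge0$:

- (A1) $\|\phi_t(x)-\phi_t(y)\|_{\rm G}\le\|x-y\|_{\rm G}$ for all $x,y\in\mathbb R^n$;
- (A2) $\|\phi_t(y)-x^\star\|_{\rm L}\le e^{-ct}\|y-x^\star\|_{\rm L}$ for all $y\in B$.

Let $r,k$ be as in (2). For a trajectory with $x(0)\notin B$, let $h(t)$ and $d(t)$ be the G-distances from $x(t)$ to $B$ and to $x^\star$, respectively, and put $d_0=d(0)$. Then, for all $s,\tau\ge0$,
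$$h(s)\le(d_0-r-crs)_+,\qquad d(s+\tau)\le h(s)+kr\,e^{-c\tau}. \tag{10}$$

*Proof.* Translate so that $x^\star=0$, and let $y$ be a point of $B$ nearest to $x(s)$ in the G-norm. By (A2), $\phi_\tau(y)\in e^{-c\tau}B$. By (A1), $x(s+\tau)$ is within distance $h(s)$ of $\phi_\tau(y)$. Thus
$$x(s+\tau)\in e^{-c\tau}B+h(s)\,U. \tag{11}$$
Each inequality in (10) follows from (11) and one of the inclusions in (2). The inclusion $B\subseteq krU$ gives the second at once.

For the first, suppose that $h(s)>0$, and take $\tau>0$ so small that $\eta:=(1-e^{-c\tau})r\le h(s)$. Since $rU\subseteq B$ and $B$ is convex,
$$e^{-c\tau}B+\eta U\ \subseteq\ e^{-c\tau}B+(1-e^{-c\tau})B\ =\ B.$$
So (11) gives $h(s+\tau)\le h(s)-\eta$. Dividing the increment by $\tau$ and letting $\tau\downarrow0$, we obtain
$$h'_+(s)\le-cr\qquad\text{whenever }h(s)>0.$$
By (11), once $h$ vanishes it stays zero. Therefore, if $h(s)>0$, the continuous function $h$ is positive on $[0,s]$, and $h(s)\le h(0)-crs$. Finally, $h(0)\le d_0-r$ because $rU\subseteq B$. ∎

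**Remark 2 (Scope).** The auxiliary results in [4, Section V] and [6] allow any forward-invariant region of local contraction. Theorem V.1 takes that region to be a ball of the local norm, which is the case used for the PFCN in [4]. We do not claim the rate $cr$ for other regions.

### A. Proof of Theorem III.4

Lemmas III.2 and III.3 are (A1) and (A2) for the $D$-norm and the $S$-norm, so (10) holds. Lemma III.2 also gives $d(t)\le d_0$.

*Part (i).* By (10), $h(s)=0$ for $s\ge t_{\rm in}$, and the choice $s=t_{\rm in}$ gives (8). The choice $\tau=(\ln k)/c$, $s=t-\tau$ gives (7) for $t\ge(\ln k)/c$. For smaller $t$, (7) follows from $d(t)\le d_0$.

*Part (ii).* Only a comparison of constants remains. Write $c_{\rm lin}=\gamma cr$ with $\gamma=(1-\rho)/\ln(k/\rho)$. From $k\ge1$, from $\ln(1/\rho)>1-\rho$, and from the definition of the ceiling,
$$0<\gamma<1,\qquad \gamma\ln k\le1-\rho,\qquad d_0-r\le c_{\rm lin}t_{\rm cross}\le d_0-\rho r .$$
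It follows that $t_{\rm cross}\ge t_{\rm in}$, so (8) implies the second line of (9).

For $t\le t_{\rm cross}$, the bound in the first line of (9) is at least $r$, so we may assume $d(t)>r$. Then $d(t)\le d_0$ and (7) give
$$d(t)-d_0\ \le\ \gamma\,(d(t)-d_0)\ \le\ \gamma\,(r\ln k-crt)\ \le\ (1-\rho)r-c_{\rm lin}t. \qquad ∎$$

## VI. Conclusions

Linear-exponential convergence of the PFCN follows from a completed square, a quadratic estimate near the equilibrium, and the inclusion (11). The distance to the local ball decreases at speed at least $cr$, whatever the equivalence ratio of the two norms. That ratio enters once, as a delay of $(\ln k)/c$, whereas the iterations of [4], [6] pay for it at every step.

It would be interesting to find an equally explicit bound when $f$ is not differentiable at the equilibrium, since no ball of the form (6) is then available.

## Appendix: The Weight Matrix $D$

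In [4], [5], the matrix $W=I_n-\Phi^\top\Phi$ is diagonalized as $W=Q\Lambda Q^\top$ with $Q$ orthogonal. The weight is then defined as $Q\,\theta(\Lambda)\,Q^\top$, where $\theta(\zeta)=2(1+\sqrt{1-\zeta})$. This equals $2\bigl(I_n+(I_n-W)^{1/2}\bigr)=2(I_n+R)$, which is (4).
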